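# A Distribution-Free Stein Formula for Regularized Learning by Residual Reflections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to estimate the covariance penalty of a nonlinear learner when the noise distribution is unknown and may change from one observation to the next. The estimate flips the signs of a block of held-out residuals, refits, and records half of the gain in the training objective. For symmetric noises and every regularized least-squares method, convex or not, we prove an exact identity for its mean. The estimate is never biased downward, however poor the pilot predictor behind the residuals is, and it is unbiased if the pilot is correct. Block by block, no other statistic has these two properties. Moreover, regularized risk minimizers are essentially the only continuous learners for which such a statistic exists. For convex penalties we give two-sided, non-asymptotic bounds with leading constant one. As an application, a rough pilot suffices for asymptotically optimal tuning of convex penalties with fixed inputs and unknown, heteroskedastic noise.

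## 1 Introduction

The expected test error of a regression method exceeds its expected training error by twice the summed covariances between the outputs and their fitted values. This sum is the *covariance penalty* (Efron, 2004). Estimates of it underlie the $C_p$ criterion (Mallows, 1973), degrees of freedom, and Stein's unbiased risk estimate, SURE (Stein, 1981).

For nonlinear learners, the available estimates need a model of the noise. SURE and the coupled bootstrap (Oliveira et al., 2021) assume Gaussian noise with known variance. Extensions use a known exponential family (Hudson, 1978), or control the error of using the Gaussian formula with a known covariance (Fathi et al., 2022). The theory of tuning has a similar gap. Asymptotically optimal selection is known for linear estimators (Li, 1987), also under unknown heteroskedasticity (Andrews, 1991), and for regressograms with random inputs (Arlot, 2009). The oracle inequalities of Bellec and Zhang (2021) cover nonlinear estimators, but need Gaussian noise of known variance. What should replace Stein's formula if the learner is *nonlinear*, the inputs are *fixed*, and the noise distributions are *unknown* and *unequal*?

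Here, we answer this question for symmetric noises. We start from the idea of Csáji and Kis (2019), which goes back to the Sign-Perturbed Sums method (Csáji et al., 2015). If a candidate reproduces the noise-free outputs, its residuals are the noises, so changing their signs in the gradient of the objective gives a statistically equivalent problem. Those papers use this fact to test candidates. We apply the sign change at a candidate that may be *wrong*, and show that convexity of the optimal value forces the resulting error to have a known sign.

This gives an *exact identity* for the mean of a simple statistic (Theorem 2). The statistic is *unique* and has the *smallest possible* average bias in a precise sense (Theorem 3), and we *characterize* the learners that admit it (Theorem 4). For convex penalties, we bound its fluctuations and its bias (Theorems 5 and 6), and deduce *asymptotically optimal tuning* (Theorem 7 and Corollary 1).

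The closest earlier method is wild refitting (Wainwright, 2025; Hu and Simchi-Levi, 2025a,b), which builds on the wild bootstrap (Wu, 1986) and also refits on sign-perturbed residuals. It gives upper bounds on the optimism of constrained estimators, involving an enlarged radius and an unobserved pilot error term. The penalized case is left open there. Our aim is to estimate the penalty itself, from both sides and with the right constant, as optimal tuning requires. For linear smoothers our statistic is of jackknife type (MacKinnon and White, 1985), and upward bias is a classical feature of the jackknife (Efron and Stein, 1981). To our knowledge, the nonlinear identity and its converses are new.

## 2 Preliminaries

The inputs are fixed, and we identify a model with its vector of fitted values, $f\in\mathbb R^n$. A *regularized risk minimizer* is a measurable map $M:\mathbb R^n\to\mathbb R^n$ such that, for all output vectors $y$,

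$$M(y)\in\operatorname*{argmin}_{f\in\mathbb R^n}\ \{\Omega(f)-\langle y,f\rangle\},\tag{1}$$

where $\Omega:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is not identically infinite, but otherwise arbitrary.

*Penalized least squares* corresponds to $\Omega(f)=\frac12\|f\|^2+\mathrm{pen}(f)$, with an infinite penalty outside the model class. This covers kernel ridge regression, LASSO, shape-constrained regression, best subset selection and globally optimized neural networks. Penalized generalized linear models also have form (1), with $f$ the natural parameter.

Let $\Phi(y)\doteq\max_f\{\langle y,f\rangle-\Omega(f)\}$. As a maximum of affine functions, $\Phi$ is convex *even if $\Omega$ is not*, and $M(y)$ is a subgradient of $\Phi$ at $y$. Hence,

$$D(z,y)\doteq\Phi(z)-\Phi(y)-\langle z-y,M(y)\rangle\ \ge\ 0.\tag{2}$$

We call $D(z,y)$ the *refitting gain*. It is the amount by which the objective for outputs $z$ drops when the old fit $M(y)$ is replaced by $M(z)$, so one refit computes it.

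By a *convex learner* we mean penalized least squares with a closed convex penalty. Then $M=\nabla\Phi$ is 1-Lipschitz, and (Nesterov, 2004, Theorem 2.1.5)

$$\tfrac12\|M(z)-M(y)\|^2\ \le\ D(z,y)\ \le\ \tfrac12\|z-y\|^2.\tag{3}$$

We will also use the following inequality of Talagrand (1988).

**Theorem 1.** *If $\sigma$ is uniform on $\{-1,1\}^d$ and $A\subseteq\{-1,1\}^d$ is nonempty, then*

$$\mathbb E\exp\big(\mathrm{dist}(\sigma,\mathrm{conv}\,A)^2/8\big)\le 1/\mathbb P(\sigma\in A),$$

*where the distance is Euclidean.*

## 3 Covariance Penalties under Unknown Noise

We observe $y=\mu+\varepsilon$, where the vector of noise-free outputs, $\mu\in\mathbb R^n$, is arbitrary. In particular, it need not belong to the model class.

### 3.1 Optimism

The *covariance penalty* and the *realized optimism* of $M$ are

$$P\doteq\mathbb E\langle\varepsilon,M(y)\rangle,\qquad W\doteq\langle\varepsilon,M(y)-M(\mu)\rangle.$$

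Whenever $P$ appears, we assume that $(1+\|\varepsilon\|)(1+\|M(y)\|)$ is integrable. For centered noises, $\mathbb EW=P$. If second moments exist and $y'$ is an independent copy of $y$, then

$$\mathbb E\|y'-M(y)\|^2=\mathbb E\|y-M(y)\|^2+2P.$$

For convex learners, $W=D(y,\mu)+D(\mu,y)$ and (3) give

$$\|M(y)-M(\mu)\|^2\le W.\tag{4}$$

### 3.2 Blocks and Pilots

Let $S_1,\dots,S_K$ be a partition of $\{1,\dots,n\}$ into *blocks*. For a vector $v$ and an index set $S$, let $v_{[S]}$ be $v$ with its coordinates outside $S$ set to zero, and let $v_{[k]}\doteq v_{[S_k]}$. Then $P=\sum_kP_k$, where $P_k\doteq\mathbb E\langle\varepsilon_{[k]},M(y)\rangle$.

The noise is *block symmetric* if $\varepsilon-2\varepsilon_{[k]}$ has the same distribution as $\varepsilon$, for each $k$.

A *pilot* is a measurable predictor $c=c(y)\in\mathbb R^n$ such that $c_{[k]}$ does not depend on the outputs in $S_k$. Its *residual* and its unobserved *error* are

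$$r\doteq y-c,\qquad b\doteq c-\mu.$$

Any randomness in the partition or the pilot is independent of the noise, and is held fixed unless stated otherwise.

### 3.3 Honest and Exact Estimates

A nontrivial covariance penalty has no estimate that is unbiased for all signals and all symmetric noises, since the case $\varepsilon=0$ forces such an estimate to vanish everywhere. We therefore ask for the following.

**Definition 1.** A function $T:\mathbb R^n\to\mathbb R$ is an *honest* estimate of $P_k$ if $\mathbb ET(y)\ge P_k$ for every $\mu$ and every finitely supported, block symmetric noise. It is *exact at the pilot* if equality holds whenever, in addition, $b_{[k]}=0$ almost surely. Honest estimates of $P$ are defined in the same way.

Taking $\varepsilon=0$ shows that honest estimates are nonnegative. The restriction to finite supports only strengthens the uniqueness result below. Our own estimate does not need it.

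## 4 Distribution-Free Framework

### 4.1 Main Assumptions

**Assumption 1.** *The learner is a regularized risk minimizer.*

No continuity or stability is required. Section 4.4 shows that this assumption is close to necessary.

**Assumption 2.** *The noise is block symmetric.*

This holds for every partition if the noises are independent and symmetric about zero, with possibly different distributions. It also allows arbitrary centrally symmetric noise within independent blocks.

**Assumption 3.** *The learner is convex, and the noises are independent and symmetric about zero.*

This stronger condition is used only from Section 4.5 on. None of the three assumptions concerns the quality of the pilot.

### 4.2 Reflected Residuals

Changing the signs of the residuals in block $k$ turns $y$ into $y-2r_{[k]}$. We define the *reflection estimate* and its *bias term* by

$$\widehat P_k\doteq\tfrac12D(y-2r_{[k]},\,y),\qquad B_k\doteq\tfrac12D(y+2b_{[k]},\,y),\tag{5}$$

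and we set $\widehat P\doteq\sum_k\widehat P_k$ and $B\doteq\sum_kB_k$. Given the pilot, $\widehat P$ takes $K$ refits to compute.

**Lemma 1.** *For all $y,z,u\in\mathbb R^n$,*

$$D(z+u,y)+D(y+u,z)=\langle y-z,M(y)-M(z)\rangle+D(y+u,y)+D(z+u,z).$$

*Proof.* Expand by (2). The values of $\Phi$ and the terms linear in $u$ agree on the two sides. What remains on the left is $\langle y-z,M(y)\rangle-\langle y-z,M(z)\rangle$. ∎

**Theorem 2.** *Let Assumption 1 hold, and let the pilot be arbitrary.*

*(a) Under Assumption 2, for every block,*

$$\mathbb E\widehat P_k=P_k+\mathbb EB_k.\tag{6}$$

*Here $B_k\ge0$, and $B_k=0$ if $b_{[k]}=0$. For convex learners, $B_k\le\|b_{[k]}\|^2$.*

*(b) If the noise blocks are independent and centered, but not necessarily symmetric, then $2\,\mathbb E\widehat P_k\ge P_k$. The factor 2 cannot be reduced.*

*Proof.* (a) Let $z=y-2\varepsilon_{[k]}$ and $u=2b_{[k]}$. Since $y$ and $z$ agree outside $S_k$, they have the same pilot on $S_k$. The reflection of $y$ is $z+u$, and the reflection of $z$ is $y+u$. Thus, Lemma 1 reads

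$$\widehat P_k(y)+\widehat P_k(z)=\langle\varepsilon_{[k]},M(y)-M(z)\rangle+B_k(y)+B_k(z).$$

Changing the sign of $\varepsilon_{[k]}$ swaps $y$ and $z$ and preserves the distribution. The inner product therefore has mean $2P_k$, and the other terms are nonnegative, so taking expectations gives (6). The bounds on $B_k$ follow from (2) and (3).

(b) Let $z$ be $y$ with block $k$ independently resampled, and let $u=(2c-y-z)_{[k]}$. Again, $z+u$ and $y+u$ are the reflections of $y$ and $z$. By Lemma 1,

$$\widehat P_k(y)+\widehat P_k(z)\ge\tfrac12\langle y-z,M(y)-M(z)\rangle,$$

and the right side has mean $P_k$.

For sharpness, let $n=1$, $\mu=c=0$, and let $M$ be the projection onto $[1,2]$. Let $y=a>2$ with probability $1/(a+1)$, and $y=-1$ otherwise. Then $P=a/(a+1)$, while $\widehat P(-1)=0$ and $\widehat P(a)=(2a+3)/4$. Hence $\mathbb E\widehat P/P\to1/2$ as $a\to\infty$. ∎

Identity (6) is the distribution-free counterpart of Stein's formula. The learner is evaluated on all of the data, and only the pilot uses held-out blocks.

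### 4.3 Uniqueness and Optimality

By Theorem 2, the reflection estimate is honest and exact at the pilot. These properties determine it.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) The only honest estimate of $P_k$ which is exact at the pilot is $\widehat P_k$.*

*(b) If a distribution $Q$ on $\mathbb R^n$ is invariant under $y\mapsto y-2r_{[k]}$, then $\mathbb E_QT\ge\mathbb E_Q\widehat P_k$ for every measurable honest estimate $T$ of $P_k$.*

*(c) If the pilot is constant and $Q$ is invariant under all $K$ reflections, then $\mathbb E_QT\ge\mathbb E_Q\widehat P$ for every measurable honest estimate $T$ of $P$.*

*Proof.* (a) The argument is modeled on the recovery of a convex function from its subgradients (Rockafellar, 1970, Section 24). Fix the outputs outside $S_k$, which also fixes $c_{[k]}$. Regard $T$ as a function of the block residual $x\in\mathbb R^{S_k}$, and let $m(x)$ be block $k$ of the corresponding fit.

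The uniform distribution on two points, $x$ and $z$, is symmetric about their midpoint, and has $P_k=\frac14\langle x-z,m(x)-m(z)\rangle$. The pilot is correct if $z=-x$. Therefore,

$$T(x)+T(z)\ge\tfrac12\langle x-z,m(x)-m(z)\rangle,\quad\text{with equality if } z=-x.\tag{7}$$

Let $g(x)\doteq\langle x,m(x)\rangle-T(x)$, so that $g(0)=0$. Subtracting the equality for $(x,-x)$ from the inequality for $(x',-x)$ gives the upper bound in

$$\tfrac12\langle x'-x,\,m(x)+m(-x')\rangle\le g(x')-g(x)\le\tfrac12\langle x'-x,\,m(x')+m(-x)\rangle.\tag{8}$$

The lower bound follows by exchanging $x$ and $x'$.

Now sum (8) over consecutive points of $0,x/l,2x/l,\dots,x$. This places $g(x)$ in an interval that depends only on $m$, $x$ and $l$. Its length telescopes to $\langle x,m(x)-m(-x)\rangle/(2l)$, which tends to zero as $l\to\infty$. Thus $m$ determines $g$, and hence $T$.

(b) Fix $y$ and let $y'=y-2r_{[k]}$. The uniform distribution on $\{y,y'\}$ is block symmetric about $y-r_{[k]}$, and its pilot is correct on $S_k$. Since $T$ is honest and $\widehat P_k$ is exact,

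$$T(y)+T(y')\ge\widehat P_k(y)+\widehat P_k(y').$$

All terms are nonnegative, so we may integrate with respect to $Q$ and use its invariance.

(c) Repeat this argument for the distribution of $c+\sum_k\sigma_kr_{[k]}$, with independent uniform signs $\sigma_k$. It is block symmetric about $\mu=c$, so $\widehat P$ is unbiased for it. ∎

To interpret (b) and (c), let $Q$ be the marginal distribution of $y$ under a prior on $\mu$. Then the reflection estimate has the smallest prior-averaged bias among honest estimates. For instance, (b) applies to every Gaussian process prior with independent Gaussian noises of arbitrary variances, if the pilot is the held-out posterior mean. This holds for all learners at once, so the bias term in (6) cannot be improved.

### 4.4 Learners Admitting an Exact Estimate

Definition 1 makes sense for any map $M$. A *section* of $M$ is the map from the outputs in $S_k$ to the fitted values in $S_k$, with the other outputs held fixed.

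**Theorem 4.** *Let $M:\mathbb R^n\to\mathbb R^n$ be any map, and suppose that $|S_k|=1$ or that its sections are continuous. The following are equivalent.*

*(i) For every pilot, $P_k$ has an honest estimate which is exact at the pilot.*

*(ii) For every section $m$, there are a convex function $\phi$ and a skew-symmetric matrix $A$ such that $m(x)-Ax\in\partial\phi(x)$ for all $x$.*

*For $S_k=\{i\}$, condition (ii) says that $M_i(y)$ is nondecreasing in $y_i$.*

*Proof.* Assume (ii), and condition on the outputs outside $S_k$. The block noise is conditionally symmetric, so the map $x\mapsto Ax$ contributes zero to $P_k$. The proof of Theorem 2(a) used only the subgradient property. It therefore applies to $\phi$ and $m(x)-Ax$, and gives (i).

Assume (i), fix a section $m$, and take a constant pilot $c$. Relations (7) and (8) did not use Assumption 1, so they hold for $x\mapsto m(c+x)$. Since $T\ge0$, the equality in (7) gives

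$$\langle x,m(c+x)-m(c-x)\rangle\ge0\quad\text{for all } c \text{ and } x.$$

Thus $m$ is monotone. In dimension one, it is then a subgradient of its own integral, which proves (ii).

If $m$ is continuous, (8) shows that $x\mapsto m(c+x)+m(c-x)$ is the gradient of $2g$. Let $\omega_{ij}\doteq\partial_jm_i-\partial_im_j$, in the sense of distributions. Gradients have zero curl, so $\omega_{ij}(c+\cdot)=\omega_{ij}(c-\cdot)$ for every $c$. Every translation is a composition of two point reflections. Hence $\omega_{ij}$ is translation invariant, and so constant.

With $A_{ij}=\omega_{ij}/2$, the continuous field $m(x)-Ax$ has zero curl, so it equals $\nabla\phi$ for some $\phi$. It is still monotone, so $\phi$ is convex. ∎

Subgradients of $\phi$ solve (1) with $\Omega$ the convex conjugate of $\phi$. Thus, apart from a skew-symmetric part that does not affect the penalty, every section must be a regularized risk minimizer.

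### 4.5 Non-Asymptotic Accuracy

For convex learners, $\widehat P$ also tracks the optimism of the sample at hand. No moment assumptions are needed.

**Theorem 5.** *Let Assumption 3 hold, let $\delta\in(0,1)$, and let $\kappa\doteq4\|\varepsilon\|_\infty\sqrt{K\log(4K/\delta)}$. For every pilot, with probability at least $1-\delta$,*

$$\sqrt W-\kappa\ \le\ \sqrt{\widehat P}\ \le\ \sqrt{W+B}+\kappa.\tag{9}$$

*Proof.* Fix $k$. Condition on the magnitudes of all noises and on the signs outside $S_k$. Then $\varepsilon_{[k]}=a\odot\sigma$ (entrywise product), where $a$ is fixed and $\sigma$ is a uniform sign vector on $S_k$. The vector $z\doteq y-\varepsilon_{[k]}+2b_{[k]}$ is also fixed.

For $v$ supported on $S_k$, define the convex function

$$G(v)\doteq\Phi(z+v)-\langle v,M(\mu)\rangle.$$

Since $z+\varepsilon_{[k]}=y+2b_{[k]}$ and $z-\varepsilon_{[k]}=y-2r_{[k]}$, definition (5) gives

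$$\widehat P_k-B_k-\langle\varepsilon_{[k]},M(y)-M(\mu)\rangle=\tfrac12\big[G(-\varepsilon_{[k]})-G(\varepsilon_{[k]})\big].\tag{10}$$

Let $d_k\doteq\|(M(y)-M(\mu))_{[k]}\|$. As $\nabla G(v)=(M(z+v)-M(\mu))_{[k]}$, inequality (3) yields

$$\|\nabla G(\varepsilon_{[k]})\|\le2\sqrt{B_k}+d_k,\qquad\|\nabla G(-\varepsilon_{[k]})\|\le2\sqrt{\widehat P_k}+d_k.\tag{11}$$

Put $\alpha=\delta/(4K)$ and $t=4\sqrt{\log(1/\alpha)}$. Let $q$ be the smallest number for which $A\doteq\{\sigma:G(a\odot\sigma)\le q\}$ has probability at least $\alpha$. Then $G(a\odot\sigma)<q$ has probability at most $\alpha$. By Theorem 1 and Markov's inequality, $\mathrm{dist}(\sigma,\mathrm{conv}\,A)>t$ has probability at most $e^{-t^2/8}/\alpha=\alpha$.

Outside these two events, choose $s\in\mathrm{conv}\,A$ with $\|\sigma-s\|\le t$. Convexity gives $G(a\odot s)\le q$, and the gradient inequality at $a\odot\sigma$ then gives

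$$q\le G(\varepsilon_{[k]})\le q+t\,\|\varepsilon\|_\infty\|\nabla G(\varepsilon_{[k]})\|.$$

The same holds for $-\varepsilon_{[k]}$, with the same $q$. Hence, with probability at least $1-4\alpha$,

$$-t\|\varepsilon\|_\infty\|\nabla G(\varepsilon_{[k]})\|\le G(-\varepsilon_{[k]})-G(\varepsilon_{[k]})\le t\|\varepsilon\|_\infty\|\nabla G(-\varepsilon_{[k]})\|.$$

Take a union bound and sum (10) over the blocks. By (4), $\sum_kd_k^2\le W$. So (11) and the Cauchy–Schwarz inequality give

$$-\kappa\sqrt B-\tfrac\kappa2\sqrt W\ \le\ \widehat P-B-W\ \le\ \kappa\sqrt{\widehat P}+\tfrac\kappa2\sqrt W.$$

Since $B-\kappa\sqrt B\ge-\kappa^2/4$, the left inequality implies $(\sqrt W-\kappa/4)^2\le\widehat P+5\kappa^2/16$. The right one implies $(\sqrt{\widehat P}-\kappa/2)^2\le(\sqrt{W+B}+\kappa/2)^2$. Taking square roots, and using $(1+\sqrt5)/4<1$, proves (9). ∎

The left inequality of (9) does not involve the pilot error. Thus, a bad pilot can make a learner look worse than it is, but it cannot hide overfitting.

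### 4.6 Size of the Bias

The bound $B\le\|b\|^2$ is too weak for tuning, as the pilot is typically no better than the learners being compared. We now show that the bias is much smaller when the blocks are random.

Fix a partition of the indices into $V$ *folds*, and compute the pilot on each fold from the other folds. Then give each index an independent uniform label from $\{1,\dots,L\}$, with $L\ge2$. Indices sharing a fold and a label form a block, so $K=VL$, counting empty blocks. We call these *random blocks*.

**Theorem 6.** *Let Assumption 3 hold, and use random blocks. Suppose that $\varepsilon_i=s_i\zeta_i+\nu_i$, where all of these variables are independent and square integrable, $s_i\ge0$, $\zeta_i$ is standard Gaussian, and $\nu_i$ is symmetric. Then, for every $\eta\in(0,\frac12]$,*

$$\mathbb EB\le4\eta^2P+\Big(4\eta^2+\frac{11}L\Big)\mathbb E\|b\|^2+2\,\mathbb E\sum_{i=1}^nb_i^2\,\mathbb I(|b_i|>\eta s_i).\tag{12}$$

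The noise condition covers Gaussian, Laplace and finite-variance Student noises with arbitrary scales. The estimate does not use this decomposition.

*Proof.* Fix a fold $F$. Condition on $s$, $\nu$ and the outputs outside $F$. Then $b_{[F]}$ is fixed, and the outputs in $F$ are independent Gaussians with variances $s_i^2$. Write $2b_{[F]}=u+u'$, where $u$ keeps the coordinates with $|b_i|\le\eta s_i$.

The function $v\mapsto D(y+v,y)$ has a 1-Lipschitz gradient, whose squared norm is at most $2D(y+v,y)$ by (3). Hence,

$$D(y+v+v',y)\le2D(y+v,y)+\|v'\|^2.$$

Let $S\subseteq F$ contain each index independently with probability $\pi$, and let $h(\pi)\doteq\mathbb ED(y+u_{[S]},y)$. The blocks in $F$ contribute at most

$$L\,h(1/L)+\tfrac12\|u'\|^2\tag{13}$$

to the conditional mean of $B$.

To bound $h$, first suppose that $\Phi$ is twice continuously differentiable. Its Hessian satisfies $0\preceq J\preceq I$. The function $h$ is a polynomial with $h(0)=0$. Differentiating in the inclusion probabilities gives

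$$h'(0)=\sum_iu_i^2\int_0^1(1-\theta)\,\mathbb EJ_{ii}(y+\theta u_ie_i)\,d\theta,$$

$$h''(\pi)=\sum_{i\ne j}u_iu_j\int_0^1\!\!\int_0^1\mathbb EJ_{ij}\big(y+u_{[S\setminus\{i,j\}]}+\theta u_ie_i+\theta'u_je_j\big)\,d\theta\,d\theta',$$

where the $e_i$ are the coordinate vectors.

Only indices with $u_i\ne0$ matter. For these, $s_i>0$, and the conditional density $p_i$ of $y_i$ satisfies

$$\int\frac{p_i(x-\theta u_i)^2}{p_i(x)}\,dx=e^{\theta^2u_i^2/s_i^2}\le e^{4\eta^2}\le\min\{e,\,1+8\eta^2\}.\tag{14}$$

*First derivative.* Let $\Lambda=p_i(y_i-\theta u_i)/p_i(y_i)$. As $0\le J_{ii}\le1$, we have $J_{ii}\Lambda\le2J_{ii}+(\Lambda-1)^2/4$. By (14),

$$\mathbb EJ_{ii}(y+\theta u_ie_i)=\mathbb E[J_{ii}(y)\Lambda]\le2\,\mathbb EJ_{ii}(y)+2\eta^2.$$

Gaussian integration by parts gives $s_i^2\,\mathbb EJ_{ii}(y)=\mathbb E[s_i\zeta_iM_i(y)]$. Since $u_i^2\le4\eta^2s_i^2$,

$$h'(0)\le4\eta^2\sum_{i\in F}\mathbb E[s_i\zeta_iM_i(y)]+\eta^2\|u\|^2.$$

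*Second derivative.* Let $\pi\le\frac12$. The vector $X=y+u_{[S]}$ has independent coordinates, and $X_i$ has a density $q_i\ge p_i/2$. Define

$$\bar p_i\doteq\int_0^1p_i(\cdot-\theta u_i)\,d\theta,\qquad a_i\doteq u_i\,\bar p_i(X_i)/q_i(X_i),$$

with $a_i=0$ if $u_i=0$. Changing measure in coordinates $i$ and $j$ gives

$$h''(\pi)=\mathbb E\sum_{i\ne j}a_ia_jJ_{ij}(X)\le\mathbb E[a^{\mathrm T}J(X)a]\le\mathbb E\|a\|^2\le2e\|u\|^2.$$

The last step uses Jensen's inequality and (14).

By Taylor's theorem, $\|u\|^2\le4\|b_{[F]}\|^2$ and $4e<11$,

$$L\,h(1/L)\le4\eta^2\sum_{i\in F}\mathbb E[s_i\zeta_iM_i(y)]+\Big(4\eta^2+\frac{11}L\Big)\|b_{[F]}\|^2.\tag{15}$$

For general $\Phi$, convolve it with a Gaussian whose variance tends to zero. This preserves convexity and the Lipschitz bound on the gradient, and both the function and its gradient converge uniformly. So (15) remains valid.

Finally, insert (15) into (13), remove the conditioning, and sum over the folds. Since $M_i$ is nondecreasing in $y_i$, we have $\mathbb E[\nu_iM_i(y)]\ge0$. Therefore $\sum_i\mathbb E[s_i\zeta_iM_i(y)]\le P$, which gives (12). ∎

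## 5 Applications

### 5.1 Kernel Ridge Regression

Kernel ridge regression has $M(y)=Hy$ with $0\preceq H\preceq I$. For singleton blocks, (5) becomes

$$\widehat P=\sum_iH_{ii}r_i^2,\qquad B=\sum_iH_{ii}b_i^2.$$

Here Theorem 3 gives an exact minimax statement. Fix a constant pilot and independent symmetric noises with finite variances. Over the box $|\mu_i-c_i|\le\beta_i$, the largest bias of $\widehat P$ is $\sum_iH_{ii}\beta_i^2$, attained at every vertex. Theorem 3(c), with the uniform prior on the vertices, shows that every measurable honest estimate has at least this bias at some vertex.

### 5.2 Nonsmooth and Nonconvex Learners

The obvious extension of the linear formula is $\langle r_{[k]},M(y)-M(y-r_{[k]})\rangle$, but it fails for nonlinear learners. Take $M(y)=\max\{y,0\}$, $\mu=0$, $\varepsilon=\pm1$ and $c=b\in(0,\frac12)$. Its bias is $-b/2+b^2$, which is negative and of first order in $b$. The bias of $\widehat P$ is $b^2/2$.

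For hard thresholding at level $\lambda$, Stein's formula misses the contribution of the jumps, even for Gaussian noise (Tibshirani, 2015). Identity (6) still holds. Here $\Phi(y)=\frac12\sum_i(y_i^2-\lambda^2)_+$, and singleton blocks give

$$\widehat P=\sum_i\Big\{r_iy_i\,\mathbb I(|y_i|>\lambda)+\tfrac14\big((y_i-2r_i)^2-\lambda^2\big)_+-\tfrac14(y_i^2-\lambda^2)_+\Big\}.$$

### 5.3 Optimal Tuning of Convex Penalties

Let $M^{(1)},\dots,M^{(N)}$ be convex learners, with losses $\ell_j\doteq\|M^{(j)}(y)-\mu\|^2$. For $\gamma\in(0,\frac12]$, select

$$\hat\jmath\in\operatorname*{argmin}_j\ C_j,\qquad C_j\doteq\|y-M^{(j)}(y)\|^2+(2+4\gamma)\widehat P^{(j)}.$$

This rule uses no noise variance or tail parameter.

**Theorem 7.** *Let Assumption 3 hold for all $N$ learners, let $\delta\in(0,1)$, and let $\kappa\doteq4\|\varepsilon\|_\infty\sqrt{K\log(4KN/\delta)}$. For every pilot, with probability at least $1-2\delta$,*

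$$(1-\gamma)\,\ell_{\hat\jmath}\le\min_j\big\{(1+\gamma)\ell_j+9\gamma W^{(j)}+6B^{(j)}\big\}+\frac{11\kappa^2}\gamma.$$

*Proof.* We drop the index $j$. With $Z\doteq\langle\varepsilon,M(\mu)-\mu\rangle$, expanding the square gives

$$C-\|\varepsilon\|^2=\ell-2W-2Z+(2+4\gamma)\widehat P.$$

Apply Hoeffding's inequality conditionally on the noise magnitudes, and then (4). With probability at least $1-\delta$, all learners satisfy

$$2|Z|\le\kappa\|M(\mu)-\mu\|\le\kappa(\sqrt\ell+\sqrt W)\le\gamma\ell+\gamma W+\frac{\kappa^2}{2\gamma}.$$

With probability at least $1-\delta$, all of them also satisfy (9). Since $(x+\kappa)^2\le(1+\gamma)(x^2+\kappa^2/\gamma)$ and $\gamma\le\frac12$, this implies

$$(2+\gamma)W\le(2+4\gamma)\Big(\widehat P+\frac{\kappa^2}\gamma\Big),\qquad(2+4\gamma)\widehat P\le(2+8\gamma)\Big(W+B+\frac{\kappa^2}\gamma\Big).$$

Combining the three displays,

$$(1-\gamma)\ell-\frac{9\kappa^2}{2\gamma}\le C-\|\varepsilon\|^2\le(1+\gamma)\ell+9\gamma W+6B+\frac{13\kappa^2}{2\gamma}.$$

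The claim follows from $C_{\hat\jmath}\le C_j$. ∎

The bias has to be small only for the learner we compete with. Let $R_n\doteq\min_j\mathbb E\ell_j$, and let $P_n^*$ be the covariance penalty of a learner attaining this minimum.

**Corollary 1.** *Let the noises be independent, centered Gaussians, whose unknown variances are bounded above and away from zero. Let $N$ be polynomial in $n$, and use random blocks with $V$ fixed and $2\le L\le n$. Suppose that $\frac1n\sum_i\mathbb Eb_i^4\le\rho^4$, that $\rho,\gamma\to0$, and that*

$$(\gamma+\rho)P_n^*+n\rho^3+\frac{n\rho^2}L+\frac{L\log^2n}\gamma=o(R_n).\tag{16}$$

*Then $\ell_{\hat\jmath}/\min_j\ell_j\to1$ in probability.*

*Proof.* Apply Theorem 7 with $\delta=1/n$, so that $\kappa^2=O_{\mathbb P}(L\log^2n)$. For the best learner, $\mathbb EW=P_n^*$. Also, $\mathbb E\|b\|^2\le n\rho^2$ and $b_i^2\,\mathbb I(|b_i|>\eta s_i)\le b_i^4/(\eta s_i)^2$. Hence Theorem 6, with $\eta^2=\rho$, gives

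$$\mathbb EB=O(\rho P_n^*+n\rho^3+n\rho^2/L).$$

By (16) and Markov's inequality, all remainder terms in Theorem 7 are $o_{\mathbb P}(R_n)$.

Each $\sqrt{\ell_j}$ is a 1-Lipschitz function of $\varepsilon$. Gaussian concentration gives $\max_j|\sqrt{\ell_j}-\sqrt{\mathbb E\ell_j}|=O_{\mathbb P}(\sqrt{\log n})$, which is $o_{\mathbb P}(\sqrt{R_n})$ by (16). Thus both $\min_j\ell_j$ and the loss of the best learner are $(1+o_{\mathbb P}(1))R_n$. ∎

The squared error of the pilot may be polynomially larger than $R_n$. Some condition on the signal is nevertheless necessary. Indeed, $\mu\sim N(0,I)$ with noise variance 2, and $\mu\sim N(0,2I)$ with noise variance 1, give the same distribution of $y$. The zero map has half the loss of the identity map in the first case, and twice its loss in the second.

**Example.** Let $\mu_i=f_*(i/n)$ for a Lipschitz function $f_*$, with noises as in Corollary 1. Consider polynomially many convex learners whose fits have uniformly bounded total variation. Bounded isotonic regression, bounded convex regression and total-variation-constrained regression are all allowed, with any further convex penalty.

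Let the folds be the odd and the even indices. Let the pilot average the outputs of the other fold within index distance $n^{2/3}$, so that we may take $\rho\asymp n^{-1/3}$.

To bound $P_n^*$, let $\Pi$ average over consecutive intervals of length about $n^{2/3}$, and let $v=M(y)-\mu$ for the best learner. Summation by parts gives

$$\langle\varepsilon,v\rangle\le\|\Pi\varepsilon\|\,\|v\|+\mathrm{TV}(v)\max_i\Big|\sum_{l\le i}(\varepsilon-\Pi\varepsilon)_l\Big|.$$

We have $\mathbb E\|\Pi\varepsilon\|^2=O(n^{1/3})$, and each partial sum is Gaussian with variance $O(n^{2/3})$. Hence

$$P_n^*=O\big(n^{1/6}\sqrt{R_n}+n^{1/3}\sqrt{\log n}\big).$$

With $L=\lceil n^{1/9}\rceil$ and $\gamma=n^{-1/9}$, condition (16) holds whenever $R_n/(n^{2/9}\log^2n)\to\infty$. This includes the usual order $R_n\asymp n^{1/3}$. The selected learner is then asymptotically as good as the best one in hindsight, although the $n$ noise variances have no smoothness and cannot be estimated individually.

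## 6 Conclusions

In this paper we studied covariance penalties for nonlinear learners under unknown symmetric noises. Reflecting held-out residuals and halving the refitting gain gives an estimate with an *exact*, nonnegative bias formula. For each block it is the *only* estimate that is never biased downward and is unbiased for a correct pilot, and we characterized the learners for which such an estimate exists.

For convex penalties, the estimate obeys *two-sided, non-asymptotic* bounds with leading constant one. Given a rough pilot, this extends *asymptotically optimal* tuning under unknown heteroskedasticity from linear smoothers to convex learners.

Some questions remain. For nonconvex penalties our guarantees hold in expectation only, and they presuppose exact minimization. The deviation term in Theorem 5 depends on the largest noise and grows with the number of blocks, and we do not know whether this dependence is necessary.
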